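# A SHORT PROOF FOR DENSITY SMOOTHNESS PARAMETER ESTIMATION WITH ADDITIVE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Zhuang recover the Besov smoothness parameter $s_p^*\in(0,r)$ of a bounded, compactly supported density from data with moderately ill-posed noise, as an almost sure lower limit built from empirical wavelet coefficients. We give a short proof of their theorem for all $1\le p\le\infty$ at once. Its only probabilistic estimate is a bound for the mean of a sum of hyperbolic cosines. We make explicit two conventions that their statement needs: the order of the noise is at most $r$, and for $p<2$ the norm at level $j$ is taken over a window of $O(j2^j)$ indices covering the support. Examples show that the statement is false if either convention is dropped.

*Key words and phrases.* Smoothness parameter, density, wavelets, additive noise, Besov spaces.

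## 1. Introduction

How fast a density can be estimated depends on its smoothness, which is seldom known. Estimators of the smoothness itself were built from histograms in [5] and from wavelets in [4], and a related test is studied in [2]. These papers use direct observations. For data with additive noise, wavelet coefficients can still be estimated by Fourier inversion ([6, 8, 11]). Zhao and Zhuang [12, Theorem 3.1] used this to extend the result of [4] to noisy data, with a sample of size $n\sim2^{j(4r+1)}$ at level $j$.

Their proof is the only one we know. It imports an $l_p$ moment bound from Li and Liu [8] and the deterministic form of the theorem from [4]. It then runs two Borel–Cantelli arguments, one along a subsequence, and treats $p=\infty$ separately. The $l_2$ bound used in that last case gives probabilities $O(2^{j(2s+1-2r)})$, which is summable only for $s<r-\frac12$.

In this paper we replace these steps by one estimate. If $Z_{j,k}$ are the normalized errors of the empirical coefficients, then

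$$E\sum_{k\in\mathbb Z}(\cosh Z_{j,k}-1)\lesssim 2^j .$$

The function $\cosh x-1$ is quadratic near zero and exponential at infinity. So this sum controls both the $l_2$ and the $l_\infty$ norm, and through them all the norms we need. No moment or concentration inequality is quoted. The only result on wavelets used in the proof is the textbook description of Besov spaces, Lemma 1.1 below.

The individual devices are classical. Periodization is standard in wavelet theory ([3, 10]). The exponential moment is bounded as in the proof of Bernstein's inequality, and summing such moments is the usual way to bound a maximum ([1, Chapter 2]). The closest earlier estimate is that of Lounici and Nickl [9, Proposition 2]. For band-limited wavelets, they obtain a sharper $l_\infty$ bound over all $k\in\mathbb Z$ from Vapnik–Chervonenkis theory and Talagrand's inequality. The link between $s_p^*$ and the decay rate of the exact coefficients is due to Dziedziul and Ćmiel [4], and is reproved within our argument.

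Two points about the statement in [12] need care. It does not relate the order $\nu$ of the noise to $r$, and it does not specify the range of $k$ in the norm of the empirical coefficients. The moment bound $n^{-p/2}2^{j(rp+1)}$ used there indicates what is meant: $r$ takes the place of $\nu$, and the factor $2^j$ counts the indices. We prove the theorem for $\nu\le r$. For $p\ge2$ we allow all $k\in\mathbb Z$, and for $p<2$ any window of $O(j2^j)$ indices covering the support. Without these conventions the statement is false (Examples 3.1 and 3.2).

The rest of this section fixes notation. Section 2 contains two lemmas. The theorem and the examples are in Section 3.

We write $A\lesssim B$ if $A\le CB$ with a constant $C$ independent of $j$, $k$ and $n$, and $A\sim B$ if also $B\lesssim A$. We put $h_{j,k}(x):=2^{j/2}h(2^jx-k)$, $\widehat h(t):=\int h(x)e^{-itx}dx$ and $\log_20:=-\infty$.

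For a positive integer $m$, an orthonormal wavelet $\psi$ from a multiresolution analysis is called *$m$-regular* if $\psi$ and its scaling function are of class $C^m$ and their derivatives of order at most $m$ decay faster than any power. Integration by parts then gives $|\widehat\psi(t)|\lesssim(1+|t|)^{-m}$. We take $\psi$ real; for a complex wavelet, apply Section 2 to its real and imaginary parts.

The Besov space $B^s_{p,\infty}(\mathbb R)$ consists of the $f\in L^p(\mathbb R)$ whose $L^p$ modulus of smoothness of some integer order greater than $s$ is $O(t^s)$. Put $\beta_{j,k}:=\int f\psi_{j,k}$ and $\beta_{j,\cdot}:=(\beta_{j,k})_{k\in\mathbb Z}$.

**Lemma 1.1** ([10], [7, Chapter 9]). *Let $\psi$ be $m$-regular, $0<s<m$, $1\le p\le\infty$ and $f\in L^p(\mathbb R)$. Then $f\in B^s_{p,\infty}(\mathbb R)$ if and only if*

$$2^{j(\frac12-\frac1p)}\|\beta_{j,\cdot}\|_{l_p}=O(2^{-js})\qquad(j\to\infty).$$

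## 2. Estimation of wavelet coefficients

Let $Y_1,Y_2,\dots$ be independent copies of $Y=X+\varepsilon$. Here $X$ has a bounded density $f$, and $\varepsilon$ is independent of $X$ with known law $\varphi$. The density $g=f*\varphi$ of $Y$ satisfies $\|g\|_\infty\le M:=\|f\|_\infty$. The quantity to be estimated is

$$s_p^*:=\sup\{s>0:f\in B^s_{p,\infty}(\mathbb R)\}.$$

We assume that, for some $\nu\ge0$,

**(C)** $\quad|\widehat\varphi(t)|\gtrsim(1+t^2)^{-\nu/2}$ for all $t\in\mathbb R$.

At level $j$ we use $n=n_j$ observations and the estimator of [8, 12]:

$$\mathbf K_j\psi(y):=\frac1{2\pi}\int_{\mathbb R}e^{ity}\frac{\widehat\psi(t)}{\widehat\varphi(-2^jt)}\,dt,\qquad \widehat\beta_{j,k}:=\frac1n\sum_{i=1}^n(\mathbf K_j\psi)_{j,k}(Y_i).$$

**Lemma 2.1.** *Let (C) hold and let $\psi$ be $m$-regular with $m>\nu+1$. Then $E\widehat\beta_{j,k}=\beta_{j,k}$, and there is a constant $A>0$ such that*

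$$\sum_{k\in\mathbb Z}|\mathbf K_j\psi(y-k)|^2\le A^22^{2j\nu}\qquad(y\in\mathbb R,\ j\ge0).\tag{1}$$

*Proof.* The function $H(t):=\widehat\psi(t)/\widehat\varphi(-2^jt)$ satisfies $|H(t)|\lesssim2^{j\nu}(1+|t|)^{\nu-m}$, so it is integrable. Since $H(-t)=\overline{H(t)}$, the function $\mathbf K_j\psi$ is real. Since $\widehat\varphi(-2^jt)=Ee^{i2^jt\varepsilon}$, Fubini's theorem and Fourier inversion give $E\,\mathbf K_j\psi(x+2^j\varepsilon)=\psi(x)$. Taking $x=2^jX-k$ yields $E\widehat\beta_{j,k}=E\psi_{j,k}(X)=\beta_{j,k}$.

For fixed $y$, the numbers $\mathbf K_j\psi(y-k)$ are the Fourier coefficients of the $2\pi$-periodic function

$$\sum_{l\in\mathbb Z}e^{i(t+2\pi l)y}H(t+2\pi l).$$

As $m-\nu>1$, this function is bounded by $A2^{j\nu}$. Bessel's inequality gives (1). $\square$

**Lemma 2.2.** *Under the assumptions of Lemma 2.1, let $n_j\ge2^j$ for large $j$. Let $1\le p\le\infty$ and $\Lambda_j\subseteq\mathbb Z$, with $\#\Lambda_j\lesssim j2^j$ if $p<2$. Then almost surely, for all large $j$,*

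$$\|\widehat\beta_{j,\cdot}-\beta_{j,\cdot}\|_{l_p(\Lambda_j)}\lesssim j^2\,2^{j(\nu+\frac1p)}\,n_j^{-1/2}.$$

*Proof.* Fix $j$ with $n\ge2^j$, and put

$$u:=\frac{\mathbf K_j\psi}{2A2^{j\nu}},\qquad Z_{j,k}:=\frac{\sqrt n\,(\widehat\beta_{j,k}-\beta_{j,k})}{2A2^{j\nu}},\qquad v_k:=Eu_{j,k}(Y)^2 .$$

By (1), $\sum_ku(y-k)^2\le\frac14$. Integrating over $[0,1]$ also gives $\|u\|_{L^2}^2\le\frac14$. Hence

$$|u_{j,k}|\le\tfrac12\sqrt n,\qquad v_k\le M,\qquad\sum_kv_k\le2^j .$$

So $Z_{j,k}$ is a sum of $n$ independent copies of $(u_{j,k}(Y)-Eu_{j,k}(Y))/\sqrt n$, which has mean $0$, modulus at most $1$ and variance at most $v_k/n$. From $e^x\le1+x+x^2$ for $|x|\le1$ we get

$$Ee^{\pm Z_{j,k}}\le(1+v_k/n)^n\le e^{v_k}\le1+e^Mv_k .$$

Therefore $S_j:=\sum_k(\cosh Z_{j,k}-1)$ satisfies $ES_j\le e^M2^j$. The nonnegative series $\sum_jS_j/(j^22^j)$, taken over large $j$, thus has finite mean. It follows that almost surely $S_j\le j^22^j$ for all large $j$.

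For such $j$, the inequalities $x^2\le2(\cosh x-1)$ and $e^{|x|}\le2\cosh x$ give

$$\|Z_{j,\cdot}\|_{l_2}\lesssim j2^{j/2},\qquad\|Z_{j,\cdot}\|_{l_\infty}\lesssim j .$$

If $p\ge2$, then $\|Z_{j,\cdot}\|_{l_p}\le\|Z_{j,\cdot}\|_{l_2}^{2/p}\|Z_{j,\cdot}\|_{l_\infty}^{1-2/p}\lesssim j2^{j/p}$. If $p<2$, then $\|Z_{j,\cdot}\|_{l_p(\Lambda_j)}\le(\#\Lambda_j)^{1/p}\|Z_{j,\cdot}\|_{l_\infty}\lesssim j^22^{j/p}$. $\square$

## 3. Main results and proofs

We call sets $\Lambda_j\subseteq\mathbb Z$ *admissible* if, for large $j$, they contain every $k$ with $\beta_{j,k}\ne0$ and, when $p<2$, satisfy $\#\Lambda_j\lesssim j2^j$. For $p\ge2$ one may always take $\Lambda_j=\mathbb Z$. If $f$ and $\psi$ have compact supports, then $\Lambda_j=\{k:|k|\le j2^j\}$ is admissible for every $p$, and this choice needs no knowledge of the support of $f$. Let $J:=\{j\ge1:\beta_{j,\cdot}\ne0\}$.

**Theorem 3.1.** *Let $f$ be a bounded density, $1\le p\le\infty$ and $0<s_p^*<r$. Let (C) hold, and let $\psi$ be $m$-regular with $m\ge r$ and $m>\nu+1$. If $n_j\gtrsim2^{j(2r+2\nu+1)}$ and the sets $\Lambda_j$ are admissible, then $J$ is infinite and*

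$$\liminf_{j\to\infty,\ j\in J}\frac{-\log_2\|\widehat\beta_{j,\cdot}\|_{l_p(\Lambda_j)}}{j}=s_p^*-\frac1p+\frac12\quad\text{almost surely.}\tag{2}$$

*The same holds with the lower limit taken over all $j$.*

*Proof.* Put

$$a_j:=2^{j(\frac12-\frac1p)}\|\beta_{j,\cdot}\|_{l_p},\qquad b_j:=2^{j(\frac12-\frac1p)}\|\widehat\beta_{j,\cdot}\|_{l_p(\Lambda_j)} .$$

By the triangle inequality and Lemma 2.2, almost surely

$$|b_j-a_j|=O(j^22^{-jr}).\tag{3}$$

Fix an outcome for which (3) holds. By (3) and Lemma 1.1, for every $s\in(0,r)$,

$$b_j=O(2^{-js})\iff a_j=O(2^{-js})\iff f\in B^s_{p,\infty}(\mathbb R).$$

Since $a_j=0$ off $J$, these equivalences remain true when $j$ is restricted to $J$. Also $J$ is infinite, for otherwise $s_p^*\ge r$. Along either set of levels, the definition of the lower limit gives

$$\liminf_{j\to\infty}\frac{-\log_2b_j}{j}=\sup\{s\in\mathbb R:b_j=O(2^{-js})\}.$$

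The set on the right is a half-line that contains $(0,s_p^*)$ and misses $(s_p^*,r)$. Its supremum is therefore $s_p^*$, which is (2). $\square$

The main theorem of [12] is the following special case.

**Corollary 3.1** ([12, Theorem 3.1]). *Let $\psi$ be compactly supported and $(r+2)$-regular, let $f$ be bounded with compact support, and let (C) hold with $\nu\le r$. If $1\le p\le\infty$, $0<s_p^*<r$ and $n\sim2^{2j(2r+\frac12)}$, then (2) holds for every admissible choice of $\Lambda_j$. In particular, it holds with $\Lambda_j=\mathbb Z$ when $p\ge2$.*

*Proof.* Take $m=\lfloor r\rfloor+2>r+1$, and note that $4r+1\ge2r+2\nu+1$. $\square$

**Remark 3.1.** For $p\ge2$, Theorem 3.1 needs no compact supports, so it also covers Meyer wavelets and bounded densities on the whole line.

Thresholding, as in [12, Theorem 3.2], follows too. In the setting of Corollary 3.1, let $\widetilde\beta_{j,k}:=\widehat\beta_{j,k}I\{|\widehat\beta_{j,k}|>\tau_j\}$ with $\tau_j\lesssim2^{jr}n^{-1/2}\sim2^{-j(r+\frac12)}$. Then

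$$|\widetilde\beta_{j,k}-\beta_{j,k}|\le|\widehat\beta_{j,k}-\beta_{j,k}|+\tau_jI\{\beta_{j,k}\ne0\}.$$

Only $O(2^j)$ of the $\beta_{j,k}$ are nonzero. Hence (3), and with it (2), holds for $\widetilde\beta$.

We finish by showing that neither convention in Corollary 3.1 can be dropped. The examples play no part in the proof above. Both use a compactly supported $m$-regular wavelet, which exists for every $m$ ([3]), and the following density. Given $\frac1p<s<m$, let

$$f:=f_0+\delta\sum_{j\ge0}2^{-j(s+\frac12-\frac1p)}\psi_{j,0},\tag{4}$$

where $f_0\in C_c^\infty(\mathbb R)$ is a density that is positive on a compact interval containing the supports of all $\psi_{j,0}$. The series converges uniformly and has integral zero. So for small $\delta>0$, $f$ is a bounded density with compact support. By Lemma 1.1, $s_p^*=s$ and $\beta_{j,0}\ne0$ for all large $j$. We also use the fact that $P(E_j\text{ infinitely often})\ge\limsup_jP(E_j)$ for any events $E_j$.

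**Example 3.1** (failure for every $\nu>r$). Take $p=\infty$, $m\ge\nu+2$, $n\sim2^{j(4r+1)}$, and $f$ as in (4) with $\max\{0,2r-\nu\}<s<r$. Let $\varepsilon$ be the difference of two independent gamma variables of shape $\nu/2$. Then $\widehat\varphi(t)=(1+t^2)^{-\nu/2}$, and $g$ is bounded, continuous and positive.

The function $2^{-j\nu}\mathbf K_j\psi$ has Fourier transform $(4^{-j}+t^2)^{\nu/2}\widehat\psi(t)$, so it converges in $L^2$ to some $q\ne0$. Hence the variance of $2^{-j\nu}(\mathbf K_j\psi)_{j,0}(Y)$ tends to $g(0)\|q\|_{L^2}^2>0$. By (1), these variables are $O(2^{j/2})=o(\sqrt n)$. Lindeberg's theorem shows that $\sqrt n\,2^{-j\nu}(\widehat\beta_{j,0}-\beta_{j,0})$ has a nondegenerate normal limit.

Thus, for some $c>0$ and all large $j$, we have $P\{|\widehat\beta_{j,0}|\ge c2^{j\nu}n^{-1/2}\}\ge\frac12$. With probability at least $\frac12$, the lower limit in (2) is then at most $2r-\nu+\frac12<s+\frac12$.

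**Example 3.2** (failure for every $p<2$ when $\Lambda_j=\mathbb Z$). Take $r=\nu=2$, $n=2^{9j}$ and $m=8$. The vanishing moments of $\psi$ give $|\widehat\psi(t)|\lesssim|t|^8$ ([3, Corollary 5.5.2]). Since $p<2$, we can choose $\alpha\in(0,\frac12)$ and $s\in(1,2)$ with

$$s>6-\frac{8-18\alpha}{p}.\tag{5}$$

Let $f$ be as in (4), let $\rho$ be the density proportional to $(1+x^2)^{-(1+\alpha)/2}$, and let

$$\widehat\varphi(t)=\frac{2+\widehat\rho(t)}{3(1+t^2)}.$$

This is Laplace noise to which an independent variable with density $\rho$ is added with probability $\frac13$. Condition (C) holds with $\nu=2$, and $g(y)\sim y^{-1-\alpha}$ for large $y$.

All derivatives of $\rho$ are integrable, so $\widehat\rho$ decreases rapidly. Thus $1/\widehat\varphi(t)=\frac32(1+t^2)+w(t)$ with $w$ bounded and rapidly decreasing, and

$$\mathbf K_j\psi=\tfrac32(\psi-4^j\psi'')+R_j,\qquad\|R_j\|_\infty\lesssim\int|t|^8|w(-2^jt)|\,dt\lesssim2^{-9j}.\tag{6}$$

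Let $\psi$ be supported in $[-L,L]$, and let $D\subset[-L,L]$ be an interval of positive length less than $1$ on which $|\psi''|$ is bounded away from zero. Call $i\le n$ *good* if $Y_i>n^2$ and $2^jY_i\in D+\mathbb Z$. Each $i$ is good with probability $\gtrsim n^{-2\alpha}$. The expected number of pairs $i\ne l$ with $Y_i>n^2$ and $|Y_i-Y_l|\le2L$ is $\lesssim n^2\cdot n^{-2(1+\alpha)}\to0$. By the inequalities of Chebyshev and Markov, with probability tending to $1$ there are $\gtrsim n^{1-2\alpha}$ good indices and no such pair.

On this event, for each good $i$ choose $k_i$ with $2^jY_i-k_i\in D$. The $k_i$ are distinct, and $|2^jY_l-k_i|>L$ for $l\ne i$. So by (6), for large $j$,

$$|\widehat\beta_{j,k_i}|\gtrsim2^{j/2}\big(4^j/n-O(2^{-9j})\big)\gtrsim2^{-13j/2}.$$

Hence $\|\widehat\beta_{j,\cdot}\|_{l_p(\mathbb Z)}\gtrsim n^{(1-2\alpha)/p}\,2^{-13j/2}$ for infinitely many $j$, almost surely. The lower limit in (2) is then at most $\frac{13}2-\frac{9(1-2\alpha)}p$, which by (5) is smaller than $s-\frac1p+\frac12$.
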